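# A weighted framework for the attribute-efficient induction of recursive logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-recursive program of $s$ clauses, taken from $K$ candidates, can be learned efficiently with $O(s\log K)$ mistakes. For recursive programs, the known way to reach this bound is to examine about $K^s$ programs. We give an incremental learner that reaches it with no exponent depending on $s$. For definite programs, the learner needs the negative examples to be extensionally rejected by the target, as they are in any complete example. Measured against the ground instances of the candidates, its running time is quasi-polynomial when the positive examples have proof trees of polynomial size, and so for all linear recursion. It is polynomial, whatever the proofs, when the dependency graph of the candidates has bounded treewidth. The same results hold for general programs with three-valued background knowledge, provided that the training examples carry ranks ordering the recursion through negation.

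The hypothesis is a weighting of the clauses, evaluated by linear programming. Under the randomized Exponential Time Hypothesis, a learner that returns a set of candidate clauses cannot match these bounds. Under standard cryptographic assumptions, the ranks cannot be removed from the polynomial-time result.

## 1 Introduction

An Inductive Logic Programming system receives a knowledge base, examples of some target predicates, and a bias. We identify the bias with a finite set $\mathcal C$ of $K$ candidate clauses. An unknown program $\mathcal P\subseteq\mathcal C$ with $s$ clauses accounts for the examples. Since $K$ grows exponentially with the permitted length of a clause, one wants to use about $s\log K$ examples rather than $K$. A learner that does so is called *attribute-efficient*.

Without recursion, each clause can be scored separately, and greedy covering [9] or Winnow [16] solves the problem. Systems such as FOIL [18] keep separate scores in the presence of recursion by looking up the recursive literals in the examples.

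**Definition 1** (after [17]). *A program* extensionally covers *an atom if some ground instance with this head has all its body literals true in the examples or in the knowledge base. It* extensionally rejects *the atom if every ground instance with this head has a body literal that is false there.*

Martin and Vrain [17] stress that a covered example need not be proved. They extract the recursive dependencies between examples, and use them both to validate a program and to estimate what a clause contributes to actual proofs. They give no bound on the number of examples or clauses needed, and they end by asking how dependencies could serve an incremental learner such as MIS [21]. The following example shows why a guarantee is difficult to obtain.

**Example 1.** Let $\mathcal C$ consist of $p(X)\leftarrow start(X)$ and the clauses

$$c_i:\quad p(Y)\leftarrow e_i(X,Y),\,p(X).$$

A program selects some edge labels and proves the vertices reachable through them. Suppose that $\mathcal P$ reaches a vertex $z$ which has an edge of every label to every vertex. Then all atoms are positive, and every $c_i$ covers all of them, so coverage says nothing about $\mathcal P$. To find few clauses that prove the examples, one must find a path to $z$ with few labels. This problem contains set cover.

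Earlier guarantees for recursive programs are of three kinds.

- *Elimination* keeps every clause that has not been contradicted [4]. For definite programs and complete examples it is efficient, but it may make about $K$ mistakes.
- *Halving* [16] makes $O(s\log K)$ mistakes by voting among all programs of at most $s$ clauses, of which there are about $K^s$. The recent analysis [23] also takes its realizable mistake bound from halving.
- *Restricted recursion* allows only one recursive clause [2], or supplies an order which the calls must respect, as in the chaining of the rules learned in [25]. If the examples are merely isolated facts, even linear recursive programs are cryptographically hard to predict [3].

We obtain the mistake bound of halving without searching through programs. For definite programs, no order on the calls is needed and the dependencies may contain cycles. We require that the target extensionally reject the negative examples. The time is quasi-polynomial for proof trees of polynomial size, and polynomial for dependency graphs of bounded treewidth. For general programs, we also require ranks that order the negative recursion in the training examples. We know of no earlier attribute-efficient learner for these classes whose running time avoids an exponent growing with $s$.

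Our learner never looks for the path of example 1. It puts weights on the clauses and accepts an atom when blocking all its proofs would remove too much weight. The cheapest way of blocking them is also hard to compute. The main observation is that a certain linear relaxation loses nothing that the learner needs. A wrongly accepted atom exposes a heavy set of clauses outside $\mathcal P$, and a wrongly refused atom yields a light fractional set that meets $\mathcal P$.

Three tools come from elsewhere. The relaxation is that of Fiorini, Huynh and Weltge [6], which builds on Hrubeš [11]. The balancing of proofs goes back to Savitch [20], and appears in Shapiro's divide-and-query [21] and in [5, 24]. The updates and their potential function follow Winnow [16].

## 2 Semantics

### 2.1 Ground instances and proofs

Clauses are function-free and may have negative literals in their bodies. Their heads use target predicates. A knowledge base $B$ gives a finite set of constants and a three-valued interpretation of the other predicates, called basic.

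**Notation.** $H$ is the set of ground target atoms, and $N=|H|$. Each ground instance $r$ is tagged with the clause it comes from. We write $head(r)$ for its head, and $pos(r)$ and $neg(r)$ for the target atoms occurring positively and negatively in its body. It is *sure* if all its basic literals are true, and *possible* if none is false. If $R$ is a set of instances and $S\subseteq\mathcal C$, then $R_S$ consists of the members of $R$ that come from $S$. Logarithms are in base 2.

The *dependency* of $r$ is the rule $head(r)\leftarrow pos(r)$. The *dependency graph* has vertex set $H$. It joins two atoms when they occur together in the dependency of a possible instance of $\mathcal C$.

We use two measures of size.

- $G$ is the total length of $B$, $H$, $\mathcal C$ and the ground instances of $\mathcal C$.
- $n$ is $N$ plus the number of atom occurrences in the distinct dependencies of possible instances.

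Thus $n\le G$. If every clause has at most $k$ positive target literals in its body, then $n\le(k+2)(N+1)^{k+1}$, however large $K$ is.

**Definition 2.** *Let $R$ be a set of instances and $A\subseteq H$. A* proof *of $a$ from $A$ using $R$ is a finite directed acyclic graph, with nodes labelled by members of $R$, such that:*

- *$a$ belongs to $A$ or is the head of some node;*
- *for each node labelled $r$, every atom of $pos(r)$ belongs to $A$ or is the head of a successor of that node.*

*The set of atoms with such a proof is written $cl_R(A)$.*

Negative literals play no part in this definition. They will determine which set $R$ is used. The set $cl_R(A)$ is the least superset of $A$ closed under the dependencies of $R$.

The *tree-depth* of the empty graph is 0. That of a disconnected graph is the maximum over its components. That of a connected graph is one more than the least tree-depth obtained by deleting a vertex. It does not increase when passing to a subgraph. For a proof, we ignore the directions of the arcs.

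A tree with $T$ nodes has tree-depth at most $1+\log T$, by repeated deletion of centroids. More generally, a graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components of at most half its size [19]. With $T$ vertices, its tree-depth is therefore at most $(\tau+1)(1+\log T)$.

### 2.2 Ranked examples

An *example* is a triple $(B,E,\rho)$. Here $E=E^+\cup\neg E^-$ is a three-valued interpretation on $H$, and $\rho$ gives each atom of $E^+\cup E^-$ a rank in $\{0,\dots,2N\}$. The example is *complete* if $E^+\cup E^-=H$. We write $E^+_{<j}$ for the positive atoms of rank less than $j$, and use other subscripts likewise.

**Definition 3.** *A program $\mathcal P$* explains *$(B,E,\rho)$ if, for every $j$:*

*(i) each atom of $E^+_j$ has a proof from $E^+_{<j}$ using sure instances $r$ of $\mathcal P$ with $neg(r)\subseteq E^-_{<j}$;*

*(ii) each possible instance $r$ of $\mathcal P$ with head in $E^-_j$ satisfies $pos(r)\cap E^-_{\le j}\ne\emptyset$ or $neg(r)\cap E^+_{<j}\ne\emptyset$.*

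*It explains the example* with depth $h$ *if the proofs in (i) can be chosen of tree-depth at most $h$.*

This is a coarser form of the level mappings of [10], since one rank may contain whole proofs. It covers the usual situations.

1. **Definite programs.** All ranks can be 0. Condition (i) says that $E^+$ is proved, and (ii) says that $E^-$ is extensionally rejected. The intermediate atoms of the proofs need not be listed. Over a two-valued knowledge base, the least model and its complement always qualify.
2. **Locally stratified programs.** The well-founded model is explained when the ranks follow the strata. These may be the strata of the predicates, or come from an order on constants as in [1]. Positive recursion inside a stratum is unrestricted.
3. **Arbitrary general programs.** The well-founded model is explained when each atom is ranked by the round in which the alternating fixpoint [26] decides it.
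4. **Fully ordered examples.** Fitting's model [7], ranked by its stages, is explained with depth 1.

## 3 Validation of the learner

### 3.1 The mistake bound

The learner knows $\mathcal C$ and receives examples one at a time. It first sees $B$ alone and predicts a three-valued interpretation $I$. It is then shown $E$ and $\rho$. It makes a *mistake* if $E\not\subseteq I$, so leaving a single example undefined counts as a mistake. This is the strong induction criterion of [17].

In the time bounds, $G$, $n$ and $N$ denote maxima over the examples seen so far. The polynomials have absolute degree.

**Theorem 1.** *In each case below there is a deterministic learner which, on every sequence of examples and for every program $\mathcal P\subseteq\mathcal C$ of $s\ge1$ clauses, makes at most*

$$6s\,(\log(2K)+b)+1$$

*mistakes.*

*(a) The learner is given $h\ge1$, and $b$ is the number of examples that $\mathcal P$ does not explain with depth $h$. The time per example is polynomial in $G$, $(2n)^h$ and the number of earlier mistakes.*

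*(b) The learner is given a bound $\tau$ on the treewidth of all the dependency graphs, and $b$ is the number of examples that $\mathcal P$ does not explain. The time per example is polynomial in $G$, $(2N)^{\tau+1}$ and the number of earlier mistakes.*

The learner is described in sections 4 and 5, and the theorem is proved in annex B. It needs to know neither $s$ nor $b$.

The mistake bound does not depend on the size of the knowledge bases or on the length of the proofs. When $b=0$ and $s\le\sqrt K$, it is optimal up to a constant factor. Indeed, $s\lfloor\log(K/s)\rfloor$ mistakes can already be forced with the clauses $q\leftarrow p_i$ [16].

If the positive examples have proof trees with at most $T$ nodes, part (a) applies with $h=1+\lfloor\log T\rfloor$. The time is then quasi-polynomial for polynomial $T$. For linear recursion one can always take $T\le N$, since a shortest proof repeats no head. Part (a) also gives quasi-polynomial time for proofs of polynomial size and bounded treewidth, which may unfold into exponentially large trees.

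**Corollary.** *In either case of theorem 1, draw the examples independently from any distribution. Let $\eta$ be the probability that an example is counted in $b$. Stop the learner after a number of examples chosen uniformly from $\{0,\dots,m-1\}$. Its probability of a mistake on a new example is at most*

$$\frac{6s\log(2K)+1}{m}+6s\eta .$$

This probability is the expected number of mistakes in $m$ trials, divided by $m$.

**Remark.** The knowledge base may stay the same throughout, as in MIS. For a definite target, a counterexample may then be a single true atom, or a set of false atoms that the target extensionally rejects.

### 3.2 Weighted clauses versus sets of clauses

A covering system returns a subset of $\mathcal C$. The next result shows that no way of scoring clauses would let such a system match theorem 1. The randomized Exponential Time Hypothesis states that, for some $\alpha>0$, no randomized algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\alpha\ell})$.

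**Theorem 2.** *Assume the randomized Exponential Time Hypothesis. There is $\gamma>0$ such that, for every sufficiently large fixed $s$, no randomized algorithm solves the following problem in time $O(K^{\gamma s})$.*

*The input is a set $\mathcal C$ of definite clauses and $\lfloor K^{1/(2s^2)}\rfloor$ independent examples from an unknown distribution. The examples are complete, have all ranks 0, and satisfy $G=O(K^2)$. One program $\mathcal P\subseteq\mathcal C$ of $s+1$ clauses explains all examples of the distribution with depth 2. With probability at least $2/3$, the output must be a subset of $\mathcal C$ whose least model agrees with a new example with probability at least $3/4$.*

The proof is in annex C. On the same examples, our learner reaches this accuracy from $O(s\log K)$ of them, in time $O(K^c)$ with $c$ independent of $s$. The reduction uses fingerprints, as in [14]. Related questions on small satisfying assignments of monotone circuits are studied in [8].

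### 3.3 Positive recursion versus negative recursion

Theorem 1(b) needs no information on the order of positive calls. For negative calls, some such information is necessary.

**Theorem 3.** *Consider propositional sets $\mathcal C$ whose dependency graphs have treewidth at most 3, and targets whose well-founded model is total on every two-valued knowledge base. If this model can be PAC-predicted in polynomial time from complete examples without ranks, then Boolean formulas can be PAC-predicted in polynomial time.*

The proof is in annex D. Kearns and Valiant [15] showed that the conclusion would allow one to invert RSA and to factor Blum integers in probabilistic polynomial time.

## 4 Weighted dependencies

### 4.1 Motivation and definition

Whether an atom is proved depends monotonically on the clauses selected, once the usable instances are fixed. We express this by a formula with one variable $x_c$ for each clause. A *monotone formula* is a tree built from these variables, $true$, $false$, $\wedge$ and $\vee$. It is evaluated *at* $S\subseteq\mathcal C$ by making exactly the variables of $S$ true.

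**Lemma 1.** *Let $R$ be a set of possible instances, $A\subseteq H$ and $a\in H$. In time polynomial in $G$ and $(2n)^h$, one can build a monotone formula $F(R,A,a)$ such that, for every $S\subseteq\mathcal C$:*

*(F1) if the formula is true at $S$, then $a\in cl_{R_S}(A)$;*

*(F2) if $a$ has a proof of tree-depth at most $h$ from $A$ using $R_S$, then the formula is true at $S$.*

*If the dependency graph has treewidth at most $\tau$, one can instead build, in time polynomial in $G$ and $(2N)^{\tau+1}$, a formula for which (F1) holds and (F2) holds for all proofs.*

The lemmas of this section are proved in annex A. We next relax the sets of clauses whose removal makes a formula false. The definition is that of [6], applied to the dual formula.

**Definition 4.** *The polytope $Q(F)\subseteq[0,1]^{\mathcal C}$ is given by*

$$Q(true)=\emptyset,\qquad Q(false)=[0,1]^{\mathcal C},\qquad Q(x_c)=\{u: u_c=1\},$$

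$$Q(F\vee F')=Q(F)\cap Q(F'),\qquad Q(F\wedge F')=\mathrm{conv}\,(Q(F)\cup Q(F')).$$

*For positive weights $w=(w_c)$, the* price *of $F$ is the minimum of $w\cdot u$ over $Q(F)$. It is $+\infty$ if $Q(F)$ is empty.*

**Example 2.** The formula $x_1\wedge x_1\wedge\dots\wedge x_1$ has price $w_1$, whatever its length. A clause used many times in a proof thus counts as if it were used once. With unit weights, $(x_1\wedge x_2)\vee(x_2\wedge x_3)\vee(x_1\wedge x_3)$ has price $3/2$, attained at $u=(\frac12,\frac12,\frac12)$, although two clauses must be removed to falsify it.

The following properties are special cases of results of [6]. We include their short proof.

**Lemma 2.** *For every monotone formula $F$:*

*(Q1) if $F$ is false at $\mathcal C\setminus U$, then the indicator vector of $U$ belongs to $Q(F)$;*

*(Q2) if $F$ is true at $S$, then $\sum_{c\in S}u_c\ge1$ for every $u\in Q(F)$;*

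*(Q3) $Q(F)$ is the projection of an explicit linear system of size polynomial in $K$ and $|F|$, with coefficients $0$ and $\pm1$.*

### 4.2 Acceptability criterion for an atom

An atom is accepted when its price exceeds 1. It may then be used as a fact.

**Definition 5.** *The* weighted closure *$Z(R)$ is the limit of the sequence*

$$A_0=\emptyset,\qquad A_{k+1}=A_k\cup\{a\in H: F(R,A_k,a)\text{ has price greater than }1\}.$$

Both kinds of error in a weighted closure give information about the target.

**Lemma 3.** *(a) Suppose that $X\subseteq H$ meets $Z(R)$. Let $U$ be the set of clauses having an instance $r\in R$ with $head(r)\in X$ and $pos(r)\cap X=\emptyset$. Then $\sum_{c\in U}w_c>1$.*

*(b) Suppose that $a\notin Z(R)$. Then the price of $F(R,Z(R),a)$ is attained at a vector $u$ with $w\cdot u\le1$. Moreover, $\sum_{c\in S}u_c\ge1$ whenever $a$ has a proof from $Z(R)$ using $R_S$ to which (F2) applies.*

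## 5 The learning algorithm

Negation is handled as in the alternating fixpoint [26], with weighted closures in place of least models. For $J\subseteq H$, let $Sure(J)$ be the set of sure instances $r$ of $\mathcal C$ with $neg(r)\cap J=\emptyset$. Define $Poss(J)$ in the same way from the possible instances.

**Prediction.** Start from $L_0=\emptyset$ and $V_0=H$, and compute

$$L_{i+1}=L_i\cup Z(Sure(V_i)),\qquad V_{i+1}=V_i\cap Z(Poss(L_i)).$$

The sets $L_i$ estimate the true atoms from below, and the sets $V_i$ estimate them from above. After at most $2N$ rounds the pair reaches a limit $(L,V)$. The learner predicts *true* on $L\cap V$, *false* outside $L\cup V$, and *undefined* elsewhere.

**Update.** All weights start at $1/K$. They change only after a mistake, by one of two operations.

- $Demote(R,X)$ halves the weight of every clause in the set $U$ of lemma 3(a).
- $Promote(R)$ takes an atom of least rank in $E^+\setminus Z(R)$ and computes its vector $u$ from lemma 3(b). It multiplies each $w_c$ by $1+u_c$.

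Call $(L_i,V_i)$ *compatible* if $L_i\cap E^-=\emptyset$ and $E^+\subseteq V_i$. The initial pair is compatible. Figure 1 selects the operation.

> **If some pair is incompatible,** let $(L_{i+1},V_{i+1})$ be the first such pair.
> - Case 1. If $Z(Sure(V_i))$ meets $E^-$, do $Demote(Sure(V_i),E^-)$.
> - Case 2. Otherwise, do $Promote(Poss(L_i))$.
>
> **If all pairs are compatible,** take $a\in(E^+\setminus L)\cup(E^-\cap V)$ of least rank $j$.
> - Case 3. If $a\in E^+$, do $Promote(Sure(V))$.
> - Case 4. If $a\in E^-$, do $Demote(Poss(L),E^-_{\le j})$.

Figure 1: the update after a mistake

### 5.1 An example session

We take the domain $\{0,1,2\}$ and three clauses discussed in [17]:

$$\begin{array}{ll}
c_0:& even(X)\leftarrow zero(X)\\
c_1:& even(X)\leftarrow succ(Y,X),\neg even(Y)\\
c_2:& even(X)\leftarrow succ(X,Y),\neg even(Y).
\end{array}$$

Let $E=\{even(0),\neg even(1),even(2)\}$, with $even(i)$ of rank $i$. No clause is contradicted by $E$. Yet the three together leave $even(1)$ and $even(2)$ undefined.

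We present this example repeatedly, with $h=1$. The price of a new atom is here the total weight of the clauses that have a usable instance with that head.

| Trial | $(w_0,w_1,w_2)$ | Case | Atom promoted | Weights doubled |
|---|---|---|---|---|
| 1 | $(1/3,\,1/3,\,1/3)$ | 2 | $even(0)$ | $w_0,w_2$ |
| 2 | $(2/3,\,1/3,\,2/3)$ | 2 | $even(2)$ | $w_1$ |
| 3 | $(2/3,\,2/3,\,2/3)$ | 2 | $even(2)$ | $w_1$ |
| 4 | $(2/3,\,4/3,\,2/3)$ | 3 | $even(0)$ | $w_0$ |

At the fifth trial the weights are $(4/3,\,4/3,\,2/3)$. The learner concludes $even(0)$, then $\neg even(1)$, then $even(2)$. The clause $c_2$ has never been refuted, but it is too light to sustain the loop.

## 6 Conclusion

Recursive dependencies can guide an incremental learner to the same order of mistakes as is optimal without recursion. When the examples are explained in the sense of definition 3, this takes quasi-polynomial time for proof trees of polynomial size, and polynomial time for bounded treewidth. Theorems 2 and 3 account, under their assumptions, for two features of the framework: the hypothesis is not a set of candidate clauses, and negative recursion is ranked.

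We have not obtained polynomial time for all linear recursion. Better formulas alone will not suffice, since monotone formulas for connectivity have size $N^{\Omega(\log N)}$ [13]. We also leave open whether all definite programs, with unranked examples and proofs of large tree-depth, can be learned attribute-efficiently in quasi-polynomial time. Finally, our learner enumerates the candidate clauses. It would be useful to generate them on demand from the prices.

## A Proofs of the lemmas

**Proof of lemma 1, first construction.** For a dependency $d$ of $R$, let $Y_d$ be the disjunction of the $x_c$ such that $c$ has an instance in $R$ with dependency $d$.

If $a\in A$, put $F_k(A,a)=true$ for all $k$. Otherwise put $F_0(A,a)=false$ and

$$F_k(A,a)=\bigvee_d\Big(Y_d\ \wedge\bigwedge_{e\in body(d)}F_{k-1}(A,e)\ \wedge\ F_{k-1}(A\cup\{head(d)\},a)\Big).$$

We take $F(R,A,a)=F_h(A,a)$. The maximal number $f_k$ of leaves of $F_k$ satisfies $f_0=1$ and $f_k\le n(K+f_{k-1})$. Hence $f_h\le K(2n)^h$.

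We prove both properties by induction on $k$. They are immediate when $a\in A$ or $k=0$, so assume otherwise.

– (F1). Suppose that the term of $d$ is true at $S$. Then $d$ is a dependency of $R_S$, and by induction its body lies in $cl_{R_S}(A)$. So does its head. By induction again, $a\in cl_{R_S}(A\cup\{head(d)\})=cl_{R_S}(A)$.

– (F2). Take a proof of tree-depth at most $k$, and keep only the nodes reachable from one node with head $a$. The result is a connected proof. It has a node $\nu$ whose deletion leaves tree-depth at most $k-1$. Let $d$ be the dependency of $\nu$, so that $Y_d$ is true at $S$.

Each $e\in body(d)\setminus A$ is the head of a successor of $\nu$. The nodes reachable from that successor prove $e$ from $A$. They do not include $\nu$, because the graph is acyclic. Thus $F_{k-1}(A,e)$ is true at $S$. Finally, deleting $\nu$ leaves a proof of $a$ from $A\cup\{head(d)\}$, so the last conjunct is also true.

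**Proof of lemma 1, second construction.** Find a separator of at most $\tau+1$ vertices, as in section 2.1, by exhaustive search. Arrange it in a chain, treat the remaining components recursively, and attach them below the chain. This gives a rooted forest on $H$ with $t\le(\tau+1)(1+\log N)$ levels. Of any two adjacent atoms, one is an ancestor of the other. Consequently, every nonempty set that is connected in the dependency graph has a *top* element, which is an ancestor of all its other elements.

For $D\subseteq H$, write $cl^D(A)$ for the closure of $A$ under the instances of $R_S$ with head in $D$. We build a formula $\Psi(A,D,z)$ which is true at $S$ exactly when some $r\in R_S$ with head $z$ has $pos(r)\subseteq cl^D(A)$.

– If $D=\emptyset$, take the disjunction of the $x_c$ such that $c$ has an instance $r\in R$ with head $z$ and $pos(r)\subseteq A$.

– If $D$ has several components $D_1,\dots,D_m$, take $\bigvee_j\Psi(A,D_j,z)$. No dependency contains atoms from two components. Hence $cl^D(A)=\bigcup_j cl^{D_j}(A)$, and a set $pos(r)$ contained in this union is contained in one of its members.

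– If $D$ is connected with top $y$, put $D'=D\setminus\{y\}$ and take

$$\Psi(A,D',z)\ \vee\ \big(\Psi(A,D',y)\wedge\Psi(A\cup\{y\},D',z)\big).$$

When $\Psi(A,D',y)$ is true at $S$, we have $cl^D(A)=cl^{D'}(A\cup\{y\})\supseteq cl^{D'}(A)$. When it is false, $cl^D(A)=cl^{D'}(A)$. The formula is correct in both cases.

Suppose that $D$ lies in the last $k$ levels of the forest. By induction on $k$, the recursion ends in at most $\max(1,|D|)\,3^k$ calls with an empty second argument. Indeed, the components contribute additively, and deleting the top of a component costs a factor 3 and removes a level.

Take $F(R,A,a)=true$ if $a\in A$, and $\Psi(A,H,a)$ otherwise. This formula is true at $S$ exactly when $a\in cl_{R_S}(A)$. It has at most $KN3^t\le KN(2N)^{2(\tau+1)}$ leaves. ∎

**Proof of lemma 2.** We write $F$ with binary connectives and use induction. Properties (Q1) and (Q2) are immediate for variables and constants.

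– (Q1). If a disjunction is false, both its parts are false, so the indicator lies in the intersection. If a conjunction is false, one part is false, so the indicator lies in the union.

– (Q2). If a disjunction is true, the inequality holds on one of the two polytopes, hence on their intersection. If a conjunction is true, it holds on both, hence on the convex hull of their union.

– (Q3). Give each node of $F$ a scalar $t$ and a vector $u$, with $0\le u_c\le t$ for all $c$. Impose the following equations.

- At a leaf $x_c$, require $u_c=t$. At a leaf $true$, require $t=0$.
- At a disjunction, each child has the same pair $(t,u)$ as its parent.
- At a conjunction, the pair of the parent is the sum of those of its children.

By induction, the pairs feasible for a subformula $F'$ are $(0,0)$ and the pairs $(t,tu)$ with $t>0$ and $u\in Q(F')$. Setting $t=1$ at the root gives $Q(F)$. ∎

**Proof of lemma 3.** (a) Let $k$ be least such that $A_{k+1}$ meets $X$, and let $a\in A_{k+1}\cap X$. The price of $F(R,A_k,a)$ exceeds 1. The set $H\setminus X$ contains $A_k$. By the definition of $U$, it is closed under the dependencies of $R_{\mathcal C\setminus U}$. By (F1), the formula $F(R,A_k,a)$ is therefore false at $\mathcal C\setminus U$. By (Q1), its price is at most $\sum_{c\in U}w_c$.

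(b) The sequence of definition 5 has stopped without accepting $a$, so the price is at most 1. The second assertion follows from (F2) and (Q2). ∎

## B Proof of theorem 1

Part (a) uses the first construction of lemma 1, and part (b) the second. The rest of the proof is common. Call an example *good* if it is not counted in $b$. On a good example, conditions (i) and (ii) hold, and (F2) applies to the proofs given by (i).

**1. The update is defined after every mistake, good or not.**

– In case 1, the hypothesis of lemma 3(a) is the test that was made.

– In case 2, $L_{i+1}$ avoids $E^-$, so $E^+\not\subseteq V_{i+1}$. Since $E^+\subseteq V_i$, some positive atom lies outside $Z(Poss(L_i))$.

– Suppose that all pairs are compatible. If $E^+\subseteq L$ and $E^-\cap V=\emptyset$, the prediction contains $E$. After a mistake, the atom $a$ of figure 1 therefore exists. As $(L,V)$ is the limit, we have $Z(Sure(V))\subseteq L$ and $V\subseteq Z(Poss(L))$. In case 3 this gives $a\in E^+\setminus Z(Sure(V))$. In case 4 it gives $a\in E^-_{\le j}\cap Z(Poss(L))$.

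**2. On a good example, a demotion changes no weight in $\mathcal P$.**

Let the operation be $Demote(R,X)$, and let $r\in R_{\mathcal P}$ have its head in $X$. We must show that $pos(r)$ meets $X$.

– In case 1, $neg(r)$ avoids $V_i$, which contains $E^+$. By (ii), $pos(r)$ meets $E^-=X$.

– In case 4, $neg(r)$ avoids $L$. By the choice of $j$, the set $L$ contains $E^+_{<j}$. The head of $r$ has rank at most $j$, so (ii) shows that $pos(r)$ meets $E^-_{\le j}=X$.

**3. On a good example, a promotion has $\sum_{c\in\mathcal P}u_c\ge1$.**

Let $Promote(R)$ choose the atom $a'$, of rank $j'$. Then $E^+_{<j'}\subseteq Z(R)$. The proof of $a'$ given by (i) is therefore a proof from $Z(R)$. Its instances are sure, and their negated atoms lie in $E^-_{<j'}$. By lemma 3(b), it suffices to check that these instances belong to $R$.

– In case 2, $E^-$ avoids $L_i$, so they belong to $Poss(L_i)$.

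– In case 3, the atom $a$ also lies in $E^+\setminus Z(R)$, so $j'\le j$. By the choice of $j$, the set $E^-_{<j}$ avoids $V$. Hence they belong to $Sure(V)$.

**4. Counting the mistakes.**

Suppose that there have been $p$ promotions and $m$ demotions. The total weight starts at 1. By lemma 3, each promotion adds at most 1 and each demotion removes more than $1/2$, whether the example is good or not. The total weight stays positive. It is therefore at most $1+p$, and $m\le2p+1$.

Consider

$$\Phi=\sum_{c\in\mathcal P}\log(Kw_c),$$

which starts at 0. Since $\log(1+x)\ge x$ on $[0,1]$, step 3 shows that a good promotion increases $\Phi$ by at least 1. By step 2, a good demotion leaves it unchanged. On the other examples, a promotion does not decrease $\Phi$, and a demotion decreases it by at most $s$. Hence $\Phi\ge p-sb$.

By concavity of the logarithm, and the inequality $\log(1+x)\le1+x/2$ for $x\ge0$,

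$$\Phi\le s\log\frac{K(1+p)}{s}\le s\log K+s\log\Big(1+\frac ps\Big)\le s\log(2K)+\frac p2 .$$

It follows that $p\le2s(\log(2K)+b)$. The number of mistakes is

$$p+m\le3p+1\le6s(\log(2K)+b)+1 .$$

**5. Running time.**

A trial computes $O(N)$ weighted closures, each requiring $O(N^2)$ prices. By lemma 1 and (Q3), each price is the value of a linear program whose size is polynomial in the stated parameters.

In a promotion, take $u$ from an optimal vertex of this linear program. The constraints do not involve $w$, so the binary length of $u$ is polynomially bounded independently of $w$. Each mistake thus adds only polynomially many bits to each weight. ∎

## C Proof of theorem 2

We use systems of equations $y_i+y_j+y_k=1$ in $\ell$ variables with values in $\{0,1\}$, that is, positive 1-in-3-SAT. The sparsification lemma [12] and the standard linear-size reduction from 3-SAT show that, under the hypothesis, there is $\alpha>0$ such that no randomized algorithm decides these systems in time $O(2^{\alpha\ell})$.

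Put $\gamma=\alpha/2$, fix $s\ge\max(2,6/\alpha)$, and suppose that a learner as in the statement exists. Implied constants may depend on $s$.

**1. The candidate clauses.** Add unused variables so that $s$ divides $\ell$, and split the variables into $s$ equal blocks. Each block has $M=2^{\ell/s}$ assignments. For an assignment $\sigma$ of block $i$, let $v_{i,\sigma}$ be the vector of its contributions to the left sides of the equations.

Choose a prime $q$ between $M^{1/s}$ and $2M^{1/s}$. For large $\ell$, we have $q\ge5$. The vector $\sum_i v_{i,\sigma_i}-\mathbf 1$ has entries in $\{-1,0,1,2\}$. It therefore vanishes modulo $q$ exactly when $(\sigma_1,\dots,\sigma_s)$ is a solution.

The $K=sM+1$ candidates are

$$\begin{array}{ll}
c_{i,\sigma}:& p(X)\leftarrow e_{i,\sigma}(X)\\
c_*:& p(Y)\leftarrow dom(Y),\,sum(X_1,\dots,X_s),\,p(X_1),\dots,p(X_s).
\end{array}$$

Suppose that the system has a solution. Let $\mathcal P$ consist of $c_*$ and the $s$ clauses corresponding to this solution. Put $m=\lfloor K^{1/(2s^2)}\rfloor$ and $\delta=1/(6ms)$.

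**2. The distribution.** There are two kinds of example, each of probability $1/2$. Basic facts not mentioned are false.

– *First kind.* Draw a uniform vector $\lambda$ over $\mathbb F_q$, with one entry for each equation. The constants are the pairs $(i,z)$ with $1\le i\le s$ and $z\in\mathbb F_q$, and all satisfy $dom$. The predicate $e_{i,\sigma}$ holds of $(i,\lambda\cdot v_{i,\sigma})$. The predicate $sum$ holds of $((1,z_1),\dots,(s,z_s))$ when $\sum_i z_i=\lambda\cdot\mathbf 1$. All target atoms are positive.

– *Second kind.* Draw a set $U$ containing each clause $c_{i,\sigma}\notin\mathcal P$ independently with probability $\delta$. There is one constant $o$, and $e_{i,\sigma}(o)$ holds when $c_{i,\sigma}\in U$. The atom $p(o)$ is negative.

In the first kind, $\mathcal P$ proves each atom by one instance of $c_*$ above $s$ leaves. This proof has tree-depth 2. In the second kind, $\mathcal P$ has no possible instance. So $\mathcal P$ explains both kinds with depth 2. There are $O(Kq+q^{s+1})$ ground instances, which gives $G=O(K^2)$.

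**3. An accurate program contains a solution.** Let $S\subseteq\mathcal C$ be correct with probability at least $3/4$. It is then correct with probability at least $1/2$ on each kind.

On the second kind, it is correct exactly when it avoids $U$. Thus $(1-\delta)^{|S\setminus\mathcal P|}\ge1/2$, and

$$|S|\le\Lambda:=6ms+s+1 .$$

We have $\Lambda^s=O(K^{1/(2s)})$, so $\Lambda^s<q/2$ for large $\ell$.

On the first kind, each non-recursive clause proves one atom, and $|S|<sq$. If $S$ is correct, it must therefore apply $c_*$. The first application uses atoms proved by clauses $c_{1,\sigma_1},\dots,c_{s,\sigma_s}$ of $S$ such that

$$\lambda\cdot\Big(\sum_i v_{i,\sigma_i}-\mathbf 1\Big)=0 .$$

For a fixed tuple that is not a solution, this equation has probability $1/q$. If no tuple from $S$ were a solution, $S$ would be correct on the first kind with probability at most $\Lambda^s/q<1/2$. Hence some tuple from $S$ is a solution.

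**4. Simulation without knowing $\mathcal P$.** For each of $m$ examples, draw a kind, a vector $\lambda$ and a set $U$ independently. This time draw $U$ from all the clauses $c_{i,\sigma}$. With probability at least $1-ms\delta=5/6$, none of the sets meets $\mathcal P$. Conditioned on this event, the examples have exactly the distribution of step 2.

Run the learner for its allotted time. If it returns at most $\Lambda$ clauses, test all their tuples, of which there are fewer than $q$. Accept if one is a solution.

A solvable system is accepted with probability at least $\frac56\cdot\frac23>\frac12$, and an unsolvable one never is. The time is $O(K^{\gamma s}+K^3)=O(2^{\alpha\ell/2})$. This contradicts the choice of $\alpha$. ∎

## D Proof of theorem 3

Let $f$ be an unknown Boolean formula of size at most $m$. Put $f_1=f$ and $f_0=\neg f$. By balancing [22] and De Morgan's laws, each $f_i$ is computed by a complete binary tree of depth $O(\log m)$, with alternating levels of $\wedge$ and $\vee$ and literals at the leaves. By duplicating subformulas, we can make the shape depend only on $m$.

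Take two copies of this tree, with roots $r_0$ and $r_1$. Their nodes are the target atoms, and the variables of $f$ are the basic atoms. In copy $i$, the target has the following clauses:

- $g\leftarrow g',g''$ for a conjunction $g$ with children $g'$ and $g''$;
- $g\leftarrow g'$ and $g\leftarrow g''$ for a disjunction;
- $g\leftarrow\lambda,\neg r_{1-i}$ for a leaf $g$ labelled by the literal $\lambda$;
- $g\leftarrow r_i$ for every node $g\ne r_i$.

The set $\mathcal C$ contains these clauses, with every choice of $\lambda$ at every leaf. It has polynomial size and does not depend on $f$. The bags $\{g,g',g'',r_i\}$ show that its dependency graphs have treewidth at most 3.

Fix an assignment $x$, and let $i=f(x)$. The nodes of copy $1-i$ that evaluate to 0 include its root. They form an unfounded set, because each of their clauses has either a false basic literal or a positive body atom in that set. Hence $r_{1-i}$ is false in the well-founded model.

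The nodes of copy $i$ that evaluate to 1 are then proved from the leaves upwards. They include $r_i$, so the clauses $g\leftarrow r_i$ prove the whole of copy $i$. Once $r_i$ is true, the whole of copy $1-i$ is unfounded.

The well-founded model is thus total: copy $f(x)$ is true and the other copy is false. A labelled point $(x,f(x))$ can therefore be turned into a complete example without any further knowledge of $f$. A prediction of $r_1$ is a prediction of $f(x)$, so a polynomial-time predictor for these programs gives one for Boolean formulas. ∎
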